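# Gossip Stochastic Approximation Is Shadowed by the Centralized Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the distributed Robbins-Monro algorithm of Bianchi and Jakubowicz with its centralized counterpart over an infinite horizon. The step size has order $n^{-\xi}$ and the communication rate has order at least $n^{-\eta}$. Under their condition $\eta<\xi-1/2$, and for nondegenerate noise, we show that with probability arbitrarily close to one all agents eventually stay within $o(n^{-1/2})$ of an exact run of the centralized algorithm. The utilities need only have Lipschitz gradients, the noise may be discrete, and the constraint set may have curved faces and corners. As a consequence, *i)* the two algorithms have the same almost sure properties at this resolution, and *ii)* centralized limit theorems hold for the network. The condition $\eta<\xi-1/2$ is necessary for this transfer principle. When $\eta>\xi-1/2$, the network can even converge to a global maximizer which the centralized algorithm avoids.

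## 1. Introduction

Much is known about the trajectories of the Robbins-Monro (R-M) algorithm. Under suitable hypotheses they converge to a single point [19], avoid unstable equilibria [10, 16, 17], and have asymptotically optimal time averages, even under nonlinear constraints [18].

Bianchi and Jakubowicz [1, 2] study a distributed version, in which $N$ agents address the problem
$$\min_{x\in G} f(x),\qquad f=f_1+\dots+f_N ,$$
by alternating local projected gradient steps with random gossip. They obtain convergence to the Kuhn-Tucker set and, without constraints, a central limit theorem with the centralized covariance. They also let communications become rare: for steps $n^{-\xi}$, the communication rate may decay as $n^{-\eta}$ with $\eta<\xi-1/2$. This inequality enters their analysis as a sufficient condition for agreement. We ask what it actually characterizes. In particular, does *any* long-run feature of an agent's trajectory, at the statistical resolution $n^{-1/2}$, distinguish the network from a central processor?

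Earlier comparisons treat one property at a time. Unconstrained central limit theorems are given in [3, 4]. For strongly convex problems, mean square errors are compared in [5], and time-uniform Gaussian approximations are built in [6]. Asymptotic normality under linear constraints is obtained in [8] for dual averaging. Swenson, Murray, Poor and Kar [7] prove that an unconstrained scheme on a fixed graph avoids nondegenerate saddles, for $C^3$ utilities whose Hessians have differentiable eigenvectors. All these results use the local structure of $f$. Classical shadowing theorems [9] compare a trajectory with an orbit of the mean flow, under a condition on the expansion rate of that flow.

We prove a comparison which uses no such structure. If $\eta<\xi-1/2$, the network can be coupled with the centralized algorithm so that their distance is $o(n^{-1/2})$. Nothing is assumed about convexity, critical points, strict complementarity, or even convergence. On the other hand, we require more moments than [1, 3], and a noise law which is nondegenerate and depends regularly on the state. We also show that the threshold is exact. To our knowledge, neither result was known.

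Three ideas are borrowed. Steering one process towards another, and paying for this by a change of measure, is the asymptotic coupling method (see [11]). Our steering rule, an occasional choice between two samples, is modeled on the $(1+\beta)$-choice process [12]. Projections are handled by a norm with the geometric property introduced by Dupuis and Ishii [13] for the Skorokhod problem; see also the related construction for polyhedra in [14].

Section 2 describes the model. Sections 3 and 4 treat the unconstrained and constrained cases. Section 5 shows that the threshold is sharp, and Section 6 returns to the power allocation problem of [1].

## 2. The Distributed Algorithm

### 2.1 Description of the Algorithm

Let $G\subset\mathbb R^d$ be closed and convex, with projection $P_G$. Agent $i$ starts in $G$ and computes
$$\tilde\theta_{n,i}=P_G[\theta_{n-1,i}+\gamma_nY_{n,i}],\qquad \theta_{n,i}=\sum_{j=1}^N W_n(i,j)\,\tilde\theta_{n,j}. \tag{1}$$
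We write $\boldsymbol\theta_n$, $\tilde{\boldsymbol\theta}_n$ and $Y_n$ for the stacked vectors in $\mathbb R^{dN}$. The average of the $N$ blocks of $\boldsymbol\theta$ is $\langle\boldsymbol\theta\rangle$, and the disagreement is $J^\perp\boldsymbol\theta=\boldsymbol\theta-\mathbf 1\otimes\langle\boldsymbol\theta\rangle$. We put $x_n=\langle\boldsymbol\theta_n\rangle$.

All variables are adapted to a filtration $(\mathcal F_n)$. Given $\mathcal F_{n-1}$, the law of $Y_n$ is $\mu_{\boldsymbol\theta_{n-1}}$, where $\mu$ is a probability kernel. Let $\nu_{\boldsymbol\theta}$ be the law of $\langle Y\rangle$ under $\mu_{\boldsymbol\theta}$, and let $\nu_x=\nu_{\mathbf 1\otimes x}$.

The *centralized algorithm* pools the observations and projects once:
$$\vartheta_n=P_G[\vartheta_{n-1}+\gamma_nU_n],\qquad U_n\sim\nu_{\vartheta_{n-1}}\ \text{given the past}. \tag{2}$$
Its law, when started from $x$ at time $m$, is denoted by $\mathbb Q_{m,x}$.

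### 2.2 Observation and Network Models

Let $\rho_n$ be the spectral radius of $\mathbb E(W_nW_n^T)-\mathbf 1\mathbf 1^T/N$.

**Assumption 1.**

a) $W_n$ is nonnegative, doubly stochastic and independent of $(\mathcal F_{n-1},Y_n)$.

b) $\gamma_n=\gamma_0n^{-\xi}$ and $1-\rho_n\ge a_0n^{-\eta}$, where $\gamma_0,a_0>0$, $\xi\in(1/2,1]$ and $\eta\ge0$.

c) $\eta<\xi-1/2$.

These are the power law schedules discussed in [1]. Double stochasticity in the mean would not suffice, since the asymptotic covariance can then differ from the centralized one [4].

Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Assumption 2.** For every compact $K\subset G$:

a) $\sup_{\boldsymbol\theta\in K^N}\int|y|^r\mu_{\boldsymbol\theta}(dy)<\infty$ for every $r\ge1$.

b) The $i$th block of $Y$ has mean $-\nabla f_i(\theta_i)$ under $\mu_{\boldsymbol\theta}$, and $\nabla f_i$ is Lipschitz on $K$.

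c) $\mathsf W_2(\nu_{\boldsymbol\theta},\nu_x)^2\le C_K|\boldsymbol\theta-\mathbf 1\otimes x|$ for $\boldsymbol\theta\in K^N$ and $x\in K$.

d) The covariance matrix of $\nu_x$ is positive definite for every $x\in K$.

Condition **A2**c) holds for sampled gradients which are Lipschitz in mean square. No density is required, so sampling from a finite data set is allowed.

## 3. Unconstrained Optimization

### 3.1 Framework and Assumptions

In this section $G=\mathbb R^d$.

**Assumption 3.** The sequence $(\boldsymbol\theta_n)$ is almost surely (a.s.) bounded.

Lyapunov conditions for this property are given in [1, 3].

### 3.2 Shadowing

**Theorem 1.** *Assume **A1**–**A3** and let $1/2<\beta<\xi-\eta$. For every $m$, an extension of the probability space carries a process $(\vartheta^{(m)}_n)_{n\ge m}$ with conditional law $\mathbb Q_{m,x_m}$ given $\mathcal F_m$, such that*
$$\lim_{m\to\infty}\mathbb P\Big(\max_i|\theta_{n,i}-\vartheta^{(m)}_n|\le n^{-\beta}\ \text{ for all }n\ge m\Big)=1 .$$

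The proof is in Section 4.5. Note that if both algorithms are simply given the same noise, an early discrepancy may be amplified by a factor $\exp(C\sum_k\gamma_k)$, and the two runs may reach different minima.

The role of **A1**c) is easiest to see with additive Gaussian noise. The drift of $x_n$ differs from the centralized drift by roughly $\gamma_n/(1-\rho_n)\lesssim n^{\eta-\xi}$. A sequence of shifts can be absorbed into Gaussian noise by an equivalent change of measure exactly when it is square summable [15]. For the sequence $n^{\eta-\xi}$, this is **A1**c). The proof has to replace this argument by one that works for noise without a density and in the presence of projections.

## 4. Constrained Optimization

### 4.1 Framework and Assumptions

We use the class of constraint sets of [1]. Let $G=\{x:q_j(x)\le0,\ 1\le j\le p\}$, with faces $F_j=\{x\in G:q_j(x)=0\}$.

**Assumption 4.**

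a) $G$ is nonempty and compact.

b) Each $q_j:\mathbb R^d\to\mathbb R$ is convex, and is $C^2$ near $F_j$.

c) For every $x\in G$, the gradients $\nabla q_j(x)$ of the active constraints are linearly independent.

In particular, the normal cone to $G$ at $x$ is generated by these gradients.

### 4.2 Shadowing and Transfer Principle

**Theorem 2.** *Assume **A1**, **A2**, **A4** and let $1/2<\beta<\xi-\eta$. There is a constant $C$ such that the following holds for every $m\ge1$. Start the network either from any state at a time not exceeding $m/2$, or from a consensus at time $m$. Then an extension of the probability space carries a process $(\vartheta_n)_{n\ge m}$ with conditional law $\mathbb Q_{m,x_m}$ given $\mathcal F_m$, such that*
$$\mathbb P\Big(\max_i|\theta_{n,i}-\vartheta_n|\le n^{-\beta}\ \text{ for all }n\ge m\Big)\ge1-Cm^{1/2-\beta}.$$

For instance, handing the computation to a central processor at time $m$ changes the law of the set of limit points by at most $Cm^{1/2-\beta}$ in total variation. The coupling is a way of comparing laws, and it may depend on the future of the network.

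For two sequences, write $u\sim v$ if $u_n-v_n=o(n^{-1/2})$. Call a Borel set $E$ of sequences *asymptotic* if $u\in E$ and $u\sim v$ imply $v\in E$. Trajectories started at a positive time are extended backwards by a constant. As in [1], $X_n$ converges in law to $Z$ *given an event $B$* if $\mathbb E[\phi(X_n)1_B]\to\mathbb E[\phi(Z)]\,\mathbb P(B)$ for all bounded continuous $\phi$.

**Corollary 1 (Transfer principle).** *Assume **A1**, **A2**, **A4** and let $E$ be asymptotic.*

*i) The centralized trajectory lies in $E$ a.s. for every initial time and point if and only if every agent's trajectory lies in $E$ a.s. for every initial time and state.*

*ii) Let $\Psi_n$ be measurable maps from sequences to $\mathbb R^k$ such that $u\sim v$ implies $\Psi_n(u)-\Psi_n(v)\to0$. Suppose that, for every initial time and point, $\Psi_n(\vartheta)$ converges in law to $Z$ given $\{\vartheta\in E\}$. Then $\Psi_n(\theta_{\cdot,i})$ converges in law to $Z$ given $\{\theta_{\cdot,i}\in E\}$, for every agent $i$.*

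*Under the assumptions of Theorem 1, the implications from the centralized algorithm to the network still hold.*

Examples of asymptotic properties are convergence to a single point, nonconvergence to a prescribed set, and laws of the iterated logarithm. In *ii)* one may take $\Psi_n(u)=\gamma_n^{-1/2}(u_n-\theta_*)$ or $\Psi_n(u)=n^{-1/2}\sum_{k\le n}(u_k-\theta_*)$. Thus results such as [10, 16–19] hold for the network whenever they apply to (2) from every initial condition. No separate analysis of the gossip step is needed.

### 4.3 A Family of Norms

Agents project separately, at different points and at different times. Euclidean nonexpansiveness turns a disagreement $\delta$ into an error bound of order $\sqrt\delta$, which is too large here. We therefore construct norms for which projections do no harm once the error exceeds a multiple of the disagreement.

Put $g_j=\nabla q_j$ and $K_j=\{x\in G:\mathsf d(x,F_j)\le2r_0\}$. By **A4** and compactness, after rescaling the $q_j$, we can choose $r_0>0$ and $\sigma\in(0,1]$ such that $g_j$ is Lipschitz with $|g_j|\le1$ on $K_j$, and
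$$\Big|\sum_{j:\,x\in K_j}\lambda_jg_j(x)\Big|\ge\sigma\sum_{j:\,x\in K_j}|\lambda_j|\qquad(x\in G,\ \lambda\in\mathbb R^p). \tag{3}$$

**Lemma 1.** *There are constants $C,c_1>0$ and norms $\|\cdot\|_x$, $x\in G$, with the following properties.*

*i) $|z|\le\|z\|_x\le2|z|$ and $\|z\|_{x'}\le(1+C|x-x'|)\|z\|_x$.*

*ii) For $x\in G$ and $z\ne0$, there is a vector $s$ such that $s^Tz=\|z\|_x$ and $s^Tv\le\|v\|_x$ for all $v$. Moreover, whenever $\mathsf d(x,F_j)\le r_0$,*
$$s^Tg_j(x)>0\ \Rightarrow\ z^Tg_j(x)\ge c_1|z|,\qquad s^Tg_j(x)<0\ \Rightarrow\ z^Tg_j(x)\le-c_1|z| .$$

*Proof.* Let $\chi_j(x)=\min\{1,(2-\mathsf d(x,F_j)/r_0)^+\}$ and $\chi_S=\prod_{j\in S}\chi_j$ for $S\subset\{1,\dots,p\}$. On $\bigcap_{j\in S}K_j$, let $\Pi_S(x)$ be the orthogonal projector onto $\{g_j(x):j\in S\}^\perp$. It is Lipschitz in $x$ by (3). Hence $\chi_S\Pi_S$, extended by zero, is Lipschitz on $G$. For $S=\emptyset$ it is the identity.

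Set $t_0=0$ and $t_k=(\sigma^2/16)^{p-k}$ for $1\le k\le p$, and define
$$\|z\|_x=\max_S\ \sqrt{1+t_{|S|}}\;\chi_S(x)\,|\Pi_S(x)z| .$$
Property *i)* follows.

Fix $x$ and $z\neq 0$. Let $S$ attain the maximum, and put $k=|S|$ and $w=\Pi_Sz\ne0$. The vector $s=\sqrt{1+t_k}\,\chi_S\,w/|w|$ satisfies $s^Tz=\|z\|_x$ and $s^Tv=s^T\Pi_Sv\le\|v\|_x$. If $j\in S$, then $s^Tg_j=0$.

Suppose that $j\notin S$ and $\mathsf d(x,F_j)\le r_0$, so that $\chi_j=1$. Comparing $S$ with $\emptyset$ gives $|z|^2\le(1+t_k)|w|^2$. Therefore
$$|g_j^T(z-w)|\le|z-w|\le\sqrt{t_k}\,|w|\le\tfrac\sigma4\sqrt{t_{k+1}}\,|w| .$$
By (3), $|\Pi_Sg_j|\ge\sigma$. Comparing $S$ with $S\cup\{j\}$ thus gives
$$(g_j^Tw)^2=|\Pi_Sg_j|^2\big(|w|^2-|\Pi_{S\cup\{j\}}z|^2\big)\ge\sigma^2\,\frac{t_{k+1}-t_k}{1+t_{k+1}}\,|w|^2\ge\frac{\sigma^2}4t_{k+1}|w|^2 .$$
Hence $g_j^Tz$ has the sign of $g_j^Tw$, which is that of $g_j^Ts$. Its absolute value is at least $\frac\sigma4\sqrt{t_1}|w|\ge\frac\sigma8\sqrt{t_1}|z|$. Take $c_1=\sigma\sqrt{t_1}/8$. ∎

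### 4.4 Proof of Theorem 2

The positive constants $c,C$ below do not depend on $m$, $n$ or the initial state. We may assume that $m$ is large, since for bounded $m$ the claim follows by increasing $C$. Set
$$\varepsilon=\frac{\xi-\eta-\beta}{6},\qquad a_n=n^{-\beta},\qquad \delta_n=n^{-3\varepsilon}a_n=n^{\eta-\xi+3\varepsilon},\qquad \kappa_n=\gamma_nn^{2\varepsilon}.$$
Note that $\varepsilon<1/12$ and $\kappa_n\to0$.

**Step 1:** *Agreement.* We show that, outside an event of probability $C/m$,
$$|Y_n|\le n^\varepsilon\ \ (n>m),\qquad |J^\perp\boldsymbol\theta_n|\le\delta_n\ \ (n\ge m). \tag{4}$$

By **A2**a), $\mathbb P(|Y_n|>n^\varepsilon)\le Cn^{-2}$. We may therefore suppose that $|Y_n|\le n^\varepsilon$ at every step $n\ge m/2$ performed by the network.

The matrix $\Lambda=I_N-\mathbf 1\mathbf 1^T/N$ commutes with each $W_k$, and $\mathbb E[W_k\Lambda W_k^T]\preceq\rho_k\Lambda$. Let $\ell=\lceil n^{\eta+\varepsilon}\rceil\le n/2$ and $\Phi_n=\Lambda W_n\cdots W_{n-\ell+1}$. By independence,
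$$\mathbb E\operatorname{tr}(\Phi_n\Phi_n^T)\le N\prod_{k=n-\ell+1}^n\rho_k\le Ne^{-a_0n^\varepsilon}.$$
So we may also suppose that $\Phi_n$ has operator norm at most $1/n$ for all $n\ge m$.

Each $W_k$ has operator norm one, and $|\tilde{\boldsymbol\theta}_k-\boldsymbol\theta_{k-1}|\le\gamma_k|Y_k|$. Unrolling (1) over $\ell$ steps gives
$$|J^\perp\boldsymbol\theta_n|\le\frac Cn+\sum_{k=n-\ell+1}^n\gamma_k|Y_k|\le Cn^{\eta-\xi+2\varepsilon}\le\delta_n .$$
If the network starts from a consensus at time $m>n-\ell$, we unroll only back to time $m$, and the first term is absent. This proves (4).

**Step 2:** *A steered centralized process.* We construct
$$\varphi_m=x_m,\qquad \varphi_n=P_G[\varphi_{n-1}+\gamma_nU_n],$$
with slightly biased observations $U_n$. Define the projection corrections
$$V_{n,i}=\theta_{n-1,i}+\gamma_nY_{n,i}-\tilde\theta_{n,i},\qquad V_n=\frac1N\sum_iV_{n,i},\qquad V_n'=\varphi_{n-1}+\gamma_nU_n-\varphi_n .$$
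The vector $V_{n,i}$ is normal to $G$ at $\tilde\theta_{n,i}$, and $|V_{n,i}|\le\gamma_n|Y_{n,i}|$. Likewise, $V_n'$ is normal at $\varphi_n$ and $|V'_n|\le\gamma_n|U_n|$. Starting from $z_m=D_m=0$, put
$$z_n=(1-\kappa_n)z_{n-1}+V_n-V_n',\qquad D_n=D_{n-1}+\kappa_nz_{n-1}+\gamma_n(U_n-\langle Y_n\rangle). \tag{5}$$
Since gossip preserves averages, $x_n=x_{n-1}+\gamma_n\langle Y_n\rangle-V_n$. Hence
$$\varphi_n-x_n=z_n+D_n .$$
Projection errors thus enter $z_n$ and are gradually passed on to $D_n$, where the bias will remove them.

We now define $U_n$, using auxiliary randomness independent of the network. Let $\mathcal G_{n-1}$ be generated by $\mathcal F_{n-1}$ and the auxiliary variables used up to time $n-1$. Given $\mathcal G_{n-1}$:

- Draw $U_n^0$ so that $(\langle Y_n\rangle,U_n^0)$ is a $\mathsf W_2$-optimal coupling of $\nu_{\boldsymbol\theta_{n-1}}$ and $\nu_{\varphi_{n-1}}$. Optimal couplings can be chosen measurably in their marginals [20, Corollary 5.22].
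- Independently, draw $U_n^1\sim\nu_{\varphi_{n-1}}$ and a Bernoulli variable $B_n$ with mean $a_n$.
- Set $U_n=U_n^1$ if $B_n=1$ and $D_{n-1}^TU_n^1<D_{n-1}^TU_n^0$. Otherwise set $U_n=U_n^0$.

By construction,
$$(1-a_n)\,\nu_{\varphi_{n-1}}\le\mathbb P(U_n\in\cdot\mid\mathcal G_{n-1})\le(1+a_n)\,\nu_{\varphi_{n-1}} . \tag{6}$$

For a unit vector $w$ and independent $U,U'\sim\nu_x$, let $X=w^T(U-U')$. The covariance of $\nu_x$ is continuous in $x$ by **A2**c). Hence $\mathbb EX^2\ge c$ by **A2**d), while $\mathbb EX^4\le C$. Symmetry and Hölder's inequality $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ give $\mathbb EX^+\ge c_0>0$, uniformly in $x$ and $w$. Consequently,
$$\mathbb E[D_{n-1}^T(U_n-U_n^0)\mid\mathcal G_{n-1}]\le-c_0a_n|D_{n-1}| . \tag{7}$$

Let $M=8/c_1$. Let $T$ be the first $n\ge m$ at which one of the following conditions fails:

- (a) $|J^\perp\boldsymbol\theta_n|\le\delta_n$ and, if $n>m$, $\max(|Y_n|,|U_n|)\le n^\varepsilon$;
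- (b) $|D_n|\le\delta_n$;
- (c) $\|z_n\|_{\varphi_n}\le M\delta_n$.

By (4), (6) and **A2**a), the probability that (a) ever fails is at most $C/m$.

**Step 3:** *Control of $D_n$.* Let $n>m$ and work on the event $\{T\ge n\}\in\mathcal G_{n-1}$. On this event $|\boldsymbol\theta_{n-1}-\mathbf 1\otimes\varphi_{n-1}|\le C\delta_n$. Write $D=D_{n-1}$ and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal G_{n-1}]$. The increment of $D_n$ is
$$\zeta=\kappa_nz_{n-1}+\gamma_n(U_n^0-\langle Y_n\rangle)+\gamma_n(U_n-U_n^0).$$

The first term has norm at most $C\gamma_nn^{-\varepsilon}a_n$. By **A2**b) and c), the second has conditional mean $O(\gamma_n\delta_n)$ and conditional second moment $O(\gamma_n^2\delta_n)$. The third vanishes unless $B_n=1$. Using (7), and setting $r=1/\varepsilon$, we obtain for large $m$
$$\mathbb E'[D^T\zeta]\le-\tfrac{c_0}2\gamma_na_n|D|,\qquad \mathbb E'|\zeta|^2\le C\gamma_n^2a_n,\qquad \mathbb E'|\zeta|^r\le C\gamma_n^r .$$

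Taylor's formula gives
$$|D+\zeta|^r\le|D|^r+r|D|^{r-2}D^T\zeta+C\big(|D|^{r-2}|\zeta|^2+|\zeta|^r\big).$$
After taking expectations, the term $C\gamma_n^2a_n|D|^{r-2}$ is absorbed by half of the negative term if $|D|$ exceeds a large multiple of $\gamma_n$. Otherwise it is $O(\gamma_n^r)$. Since $|D|\le\delta_{n-1}$, we get
$$\mathbb E'|D_n|^r\le|D|^r-c\gamma_na_n|D|^{r-1}+C\gamma_n^r\le\Big(1-\frac{c\gamma_na_n}{\delta_{n-1}}\Big)|D|^r+C\gamma_n^r .$$

Now $n\gamma_na_n/\delta_{n-1}\to\infty$, while $(\delta_n/\delta_{n-1})^r\ge1-C/n$ and $(\gamma_n/\delta_n)^r\le Cn^{-3}$. Therefore
$$\mathbb E'|D_n/\delta_n|^r\le|D_{n-1}/\delta_{n-1}|^r+Cn^{-3}\qquad\text{on }\{T\ge n\}.$$
Summing gives $\mathbb E|D_{n\wedge T}/\delta_{n\wedge T}|^r\le C/m$ for all $n\geq m$. Hence
$$\mathbb P\big(T<\infty\text{ and (b) fails at }T\big)\le C/m .$$

**Step 4:** *Control of $z_n$.* We show that (c) cannot be the only condition to fail at $T$. Suppose that it is, and write $n=T$. Then $n>m$, and Lemma 1 *i)* gives
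$$c_1|z_n|>4\delta_n . \tag{8}$$

By (5), $|z_n|\le M\delta_{n-1}+2\gamma_nn^\varepsilon\le C\delta_n$. Also $|\tilde\theta_{n,i}-x_n|\le|J^\perp\tilde{\boldsymbol\theta}_n|\le\delta_{n-1}+\gamma_nn^\varepsilon\le2\delta_n$. Thus, for every $i$,
$$|\varphi_n-\tilde\theta_{n,i}-z_n|\le3\delta_n,\qquad |\varphi_n-\tilde\theta_{n,i}|\le C\delta_n\le r_0 . \tag{9}$$
Let $s$ be given by Lemma 1 *ii)* for $x=\varphi_n$ and $z=z_n$. Note that $|s|\le2$.

Suppose that constraint $j$ is active at $\tilde\theta_{n,i}$. By convexity, $g_j(\tilde\theta_{n,i})^T(\varphi_n-\tilde\theta_{n,i})\le0$. By (9), the Lipschitz property of $g_j$, and (8),
$$g_j(\varphi_n)^Tz_n\le3\delta_n+C\delta_n^2<c_1|z_n| .$$
Lemma 1 gives $s^Tg_j(\varphi_n)\le0$, and hence $s^Tg_j(\tilde\theta_{n,i})\le C\delta_n$. The vector $V_{n,i}$ is a nonnegative combination of these active gradients. By (3), its coefficients sum to at most $\gamma_nn^\varepsilon/\sigma$. It follows that
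$$s^TV_n\le C\gamma_nn^\varepsilon\delta_n .$$

Suppose next that $j$ is active at $\varphi_n$. As $x_n\in G$, we have $g_j(\varphi_n)^T(z_n+D_n)\ge0$. So $g_j(\varphi_n)^Tz_n\ge-\delta_n>-c_1|z_n|$, and Lemma 1 gives $s^Tg_j(\varphi_n)\ge0$. Hence $s^TV'_n\ge0$.

Multiply the first equation of (5) by $s^T$. Since $|\varphi_n-\varphi_{n-1}|\le\gamma_nn^\varepsilon$, Lemma 1 yields
$$\|z_n\|_{\varphi_n}\le(1-\kappa_n)(1+C\gamma_nn^\varepsilon)M\delta_{n-1}+C\gamma_nn^\varepsilon\delta_n .$$
Both $\gamma_nn^\varepsilon$ and $\delta_{n-1}/\delta_n-1$ are $o(\kappa_n)$. The right-hand side is thus at most $M\delta_n$ for large $m$, which is a contradiction.

We conclude that $\mathbb P(T<\infty)\le C/m$. On $\{T=\infty\}$, for all $i$ and all $n\ge m$,
$$|\theta_{n,i}-\varphi_n|\le(M+2)\delta_n\le n^{-\beta}. \tag{10}$$

**Step 5:** *Removing the bias.* Condition on $\mathcal F_m$. The point $\varphi_{n-1}$ is then a function of $U_{m+1},\dots,U_{n-1}$, so (6) remains true when we condition only on these variables.

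A probability density $\psi$ with $|\psi-1|\le a_n$ has relative entropy at most $\int(\psi-1)^2\le a_n^2$. By the chain rule, the law of $(U_n)_{n>m}$ has relative entropy at most $\sum_{n>m}a_n^2$ with respect to the law of the observations of (2) started at $x_m$. By Pinsker's inequality, the total variation distance between these laws is at most
$$\Big(\tfrac12\sum_{n>m}n^{-2\beta}\Big)^{1/2}\le Cm^{1/2-\beta}.$$

Couple the two observation sequences maximally, conditionally on $\mathcal F_m$. This gives an exact run $\vartheta$ of (2) which equals $\varphi$ at all times, outside an event of probability $Cm^{1/2-\beta}$. Together with (10), this proves the theorem. ∎

### 4.5 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Represent $Y_n$ as a measurable function of $\boldsymbol\theta_{n-1}$ and an independent uniform variable. Using the same uniform variables and the same $W_n$, run a second network constrained to the ball $B_R$ of radius $R$, started from the projected initial state.

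By **A2**a), **A3** and $\sum\gamma_n^2<\infty$, we have $\gamma_nY_n\to0$ a.s. So the initial states and all temporary iterates of the first network lie in $B_{R-2}$ with probability $1-\epsilon_R$, where $\epsilon_R\to0$. On this event the two networks coincide.

Apply Theorem 2 to the second network, and call the resulting process $\vartheta^R$. Start the unconstrained algorithm (2) at $x_m$. Give it the observation of $\vartheta^R$ whenever the two occupy the same point, and a fresh observation otherwise.

If the networks coincide and the coupling succeeds, then $\vartheta^R$ stays in $B_{R-1}$. Its projection never acts, so the two centralized runs coincide too. The failure probability is at most $\epsilon_R+C_Rm^{1/2-\beta}$. It remains to let $R$ grow slowly enough with $m$. ∎

*Proof of Corollary 1.* For large $m$, Theorem 1 or Theorem 2 provides a centralized run $\vartheta$, started at a random point, such that $\vartheta\sim\theta_{\cdot,i}$ outside an event of probability $\epsilon_m\to0$. Hence
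$$|\mathbb P(\theta_{\cdot,i}\in E)-\mathbb P(\vartheta\in E)|\le\epsilon_m .$$
This proves the direct implication in *i)*.

For *ii)*, let $\phi$ be Lipschitz with $|\phi|\le1$. Then
$$\limsup_n\big|\mathbb E[\phi(\Psi_n(\theta_{\cdot,i}))1_E(\theta_{\cdot,i})]-\mathbb E[\phi(\Psi_n(\vartheta))1_E(\vartheta)]\big|\le2\epsilon_m .$$
By dominated convergence over the starting point, the second expectation tends to $\mathbb E[\phi(Z)]\,\mathbb P(\vartheta\in E)$. Letting $m\to\infty$ proves *ii)*.

For the converse in *i)*, suppose that $\mathbb Q_{l,x}(E^c)>0$. Membership in $E$ does not depend on finitely many terms. The Markov property and Lévy's zero-one law give $\mathbb Q_{m,\vartheta_m}(E^c)\to1_{E^c}(\vartheta)$ a.s. under $\mathbb Q_{l,x}$. So for every large $m$ there is $x'$ with $\mathbb Q_{m,x'}(E^c)>1/2$. Start the network from $\mathbf 1\otimes x'$ at time $m$. Theorem 2 gives $\mathbb P(\theta_{\cdot,i}\notin E)\ge1/2-Cm^{1/2-\beta}>0$. ∎

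## 5. Influence of the Communication Rate

### 5.1 Framework

We now drop **A1**c). Take $N=2$, $d=1$ and $0<\eta<\xi$. At time $n$ the two agents average their values with probability $n^{-\eta}$, and otherwise do not communicate. Thus $1-\rho_n=n^{-\eta}$. The observations are
$$Y_{n,i}=-f_i'(\theta_{n-1,i})+\omega_{n,i},$$
where the $\omega_{n,i}$ are independent and uniform on $[-1/4,1/4]$. Put $\bar\omega_n=(\omega_{n,1}+\omega_{n,2})/2$. Both problems below satisfy **A1**a–b), **A2** and **A4**.

*Problem I.* Take $G=[0,1]$, $f_1(x)=3x$ and $f_2(x)=-x$.

*Problem II.* Take $G=[-1,1]$, $L=8/\gamma_0$, $h(x)=\operatorname{sgn}(x)e^{-1/|x|}$ with $h(0)=0$, and
$$-f_1'(x)=h(x)+(1-L|x|),\qquad -f_2'(x)=h(x)-(1-L|x|).$$
Here $f'=-2h$, so the origin is the unique global **maximizer** of $f$.

### 5.2 Sharpness of the Threshold

**Theorem 3.**

*i) In Problem I, the centralized algorithm is eventually equal to $0$, whereas $\limsup_n n^{\xi-\eta}x_n>0$ a.s.*

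*ii) In Problem II, the centralized algorithm converges to $0$ with probability zero, from every initial time and point. The same holds for the network if $\eta<\xi-1/2$. If $\eta>\xi-1/2$, the network started from $\boldsymbol\theta_0=0$ satisfies $\mathbb P(\boldsymbol\theta_n\to0)>0$.*

By *i)*, Theorem 2 is false for $\beta>\xi-\eta$. Moreover, Corollary 1 fails for $E=\{u:u_n=o(n^{-1/2})\}$ as soon as $\eta\ge\xi-1/2$. Hence **the transfer principle holds for all models of Section 4 if and only if $\eta<\xi-1/2$.**

Point *ii)* shows that this threshold does not come from our choice of the tolerance $n^{-1/2}$: beyond it, even the possible limits change. The maximizer is degenerate, so there is no conflict with [7], which allows $\eta<\xi$ at nondegenerate saddles. We do not decide whether a new limit point can appear when $\eta=\xi-1/2$ exactly.

### 5.3 Proof of Theorem 3

**Step 1:** *Problem I.* The centralized observations are at most $-3/4$, so $\vartheta_n$ reaches $0$ and stays there.

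The observations of agent 2 are at least $3/4$. If no exchange occurs during the $\ell=\lceil n^\eta\rceil$ steps after time $n$, then $x_{n+\ell}\ge\theta_{n+\ell,2}/2\ge cn^{\eta-\xi}$. For $n=2^k$ these events are independent, and their probabilities are bounded below. Almost surely, infinitely many of them occur.

**Step 2:** *The centralized algorithm in Problem II.* If $\vartheta_n\to0$, the projection is inactive from some time $l$ on. Fix $l$ later than the initial time, and fix $(\bar\omega_n)_{n>l}$. Since $h$ is increasing, the distance between two solutions of
$$u_n=u_{n-1}+\gamma_n(h(u_{n-1})+\bar\omega_n),\qquad n>l,$$
is nondecreasing. So at most one value of $u_l$ leads to the limit $0$.

The variable $\vartheta_{l-1}+\gamma_l(h(\vartheta_{l-1})+\bar\omega_l)$ has no atoms and is independent of $(\bar\omega_n)_{n>l}$. It therefore takes that value with probability zero. A union over $l$ proves the first claim of *ii)*, and Corollary 1 gives the second.

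**Step 3:** *A favorable event.* Let $\eta>\xi-1/2$. Choose $\eta'\in(\eta,\xi)$ and $\tau$ such that
$$\max(0,\,2\xi-1-\eta)<\tau<\xi-1/2,$$
and put $r_n=n^{-\tau}$. Fix a large $m$.

If the agents exchange at all times $1,\dots,m$ and the noise is zero, then $\boldsymbol\theta_m=0$ by symmetry. By continuity, there is positive probability that an exchange occurs at time $m$ and $|x_m|\le r_m$. We work on this event.

For $l\ge m$, let $\alpha_l$ be the time elapsed since the last exchange, so that $\alpha_l=0$ at an exchange. For each $n\in\{m,2m,4m,\dots\}$ we require:

- $\big|\sum_{l=u+1}^v\gamma_l\bar\omega_l\big|\le r_n/20$ whenever $n\le u\le v\le2n$;
- $\alpha_l\le n^{\eta'}$ for $n\le l\le2n$;
- at most $2n^{1-\eta}$ exchanges occur in $(n,2n]$.

By Kolmogorov's inequality, a union bound and Chebyshev's inequality respectively, the failure probabilities are at most
$$Cn^{1-2\xi+2\tau},\qquad Cn\exp(-cn^{\eta'-\eta}),\qquad n^{\eta-1}.$$
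Their sum over these $n$ tends to zero as $m\to\infty$. The requirements concern only variables drawn after time $m$, so they all hold with positive probability. Assume that they do.

The number of $l\in[n,2n)$ with $\alpha_l<n^\eta/8$ is then at most $(2n^{1-\eta}+1)(n^\eta/8+1)\le n/2$. Thus
$$\alpha_l\ge n^\eta/8\quad\text{for at least }n/2\text{ indices }l\in[n,2n). \tag{11}$$

**Step 4:** *Disagreement pulls the average to the origin.* Put $\Delta_l=(\theta_{l,1}-\theta_{l,2})/2$. We prove by induction that $|x_n|\le r_n$ at the start of each block $[n,2n]$, and that throughout the block
$$|x_l|\le1.1\,r_n,\qquad \tfrac12\gamma_l\alpha_l\le\Delta_l\le\tfrac32\gamma_{l-\alpha_l}\alpha_l . \tag{12}$$

Let $v\in(n,2n]$ and suppose that (12) holds up to time $v-1$. At times $n,\dots,v-1$, both agents are within $C(n^{-\tau}+n^{\eta'-\xi})$ of the origin. Hence no projection acts at steps $n+1,\dots,v$. At each such step $l$, the local update increases $\Delta$ by
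$$\gamma_l\big(1+o(1)+(\omega_{l,1}-\omega_{l,2})/2\big)\in[\gamma_l/2,\,3\gamma_l/2],$$
and an exchange resets it to zero. This proves the bounds on $\Delta_v$.

For $\Delta\ge0$ we have $|x+\Delta|-|x-\Delta|=2\operatorname{sgn}(x)\min(|x|,\Delta)$. Therefore, for $n<l\le v$,
$$x_l=x_{l-1}-L\gamma_l\operatorname{sgn}(x_{l-1})\min(|x_{l-1}|,\Delta_{l-1})+\pi_l , \tag{13}$$
where $\pi_l=\gamma_l\big(\bar\omega_l+\tfrac12h(\theta_{l-1,1})+\tfrac12h(\theta_{l-1,2})\big)$. The terms involving $h$ are smaller than any negative power of $n$. So every sum of consecutive $\pi_l$ in this range has absolute value at most $r_n/10$.

Suppose that $x_v>r_n/2$; the negative case is symmetric. If there is a last time $u\in[n,v)$ with $x_u\le r_n/2$, then (13) and $L\gamma_l\le1$ give $x_v\le0.6\,r_n$. If there is no such time, then
$$x_v\le1.1\,r_n-L\sum_{l=n+1}^v\gamma_l\min(r_n/2,\Delta_{l-1}). \tag{14}$$
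In both cases (12) holds at time $v$.

For $v=2n$, (11) and (12) show that the quantity subtracted in (14) is at least
$$\frac{Ln\gamma_{2n}}2\min\Big(\frac{r_n}2,\frac{\gamma_{2n}n^\eta}{16}\Big)\ge\min\big(r_n,\ cn^{1-2\xi+\eta}\big)=r_n .$$
Here we used $Ln\gamma_{2n}/2\ge2n^{1-\xi}$ and $\tau>2\xi-1-\eta$. Thus $|x_{2n}|\le0.6\,r_n\le r_{2n}$, which completes the induction. By (12), $x_l\to0$ and $\Delta_l\to0$. ∎

## 6. Application: Power Allocation

In the wireless network of [1], user $i$ chooses powers $p^{i;k}\ge0$ on $K$ subchannels, with $\sum_kp^{i;k}\le\mathcal P_i$ and $\mathcal P_i>0$. Writing $x$ for the vector of all powers, its rate is
$$R_i(x,A^i)=\sum_{k=1}^K\log\Big(1+\frac{A^{i,i;k}p^{i;k}}{\sigma_i^2+\sum_{j\ne i}A^{j,i;k}p^{j;k}}\Big),\qquad\sigma_i>0 .$$
Agent $i$ observes $Y_{n,i}=b_i\nabla R_i(\theta_{n-1,i},A_n^i)$, where $b_i>0$ is a weight. As in the experiment of [1], let all gains be independent standard exponential variables.

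The set $G$ is a product of simplices, so **A4** holds. The first and second derivatives of $R_i$ on $G$ are bounded by $C|A^i|$ and $C|A^i|^2$. This gives **A2**a–c) with $f_i=-b_i\mathbb ER_i$.

To check **A2**d), suppose that $v^T\sum_ib_i\nabla R_i(x,A^i)$ is a.s. constant. By independence, each $v^T\nabla R_i(x,A^i)$ is a.s. constant. By continuity it is constant on the whole nonnegative orthant of gains, and its value at $A^i=0$ is zero. Taking $A^{i,i;k}=1$ and all other gains zero gives $v^{i;k}/(\sigma_i^2+p^{i;k})=0$. Hence $v=0$.

Finally, suppose that at time $n$ a uniformly chosen edge of a connected graph performs a pairwise average with probability $n^{-\eta}$, where $\eta<\xi-1/2$. Then **A1** holds for the steps $\gamma_0n^{-\xi}$. Theorem 2 and Corollary 1 therefore apply, without any knowledge of the Kuhn-Tucker points of this nonconvex problem. With $\xi=1$, an expected $O(n^{1/2+\epsilon})$ pairwise exchanges in the first $n$ steps suffice, for any $\epsilon>0$.
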